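# AngularMuown Implicitly Performs Nuclear-Norm Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

AngularMuown projects the gradient onto the tangent space of the row-oblique manifold and then orthogonalizes it. We ask what the orthogonalization makes of the term that the projection subtracts. When the gradient has low rank, this term takes over the step. The algorithm then descends a weighted nuclear norm of the weights if the loss pushes the gains up, and ascends it if the loss pushes them down. We prove three consequences. From a Gaussian initialization, under a uniform upward push, the singular values follow an explicit soft-thresholding law, and a fraction $\sim 70/(9s^2)$ of them survives a cumulative angular step $s$. At a well-conditioned limit with non-vanishing gain gradients, all but $\widetilde O(b)$ singular values are close to one, where $b$ is the batch size times the momentum window. Finally, on ridge regression of width $n$ with a correlated teacher and $b\le cn$, AngularMuown almost surely fails to converge to the minimizer, for every decaying angular schedule and every gain optimizer. With frozen gains this threshold has the right order, and removing the projection lowers the error from a constant to $O(1/n)$ at batch size one.

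## 1 Introduction

Muon (Jordan et al., 2024) updates a weight matrix with the polar factor of its momentum. Muown (Lion et al., 2026) factors the weight as $W=\operatorname{Diag}(g)U$, with gains $g$ and unit rows $U$, and trains gains and directions with Adam and Muon respectively. Hübler et al. (2026) read the directional update as a Riemannian method and propose AngularMuown, which schedules the angular step directly. One choice separates it from the concurrent method of Hägele et al. (2026): the gradient is projected onto the tangent space *before* it is orthogonalized.

With exact gradients this order is well justified. It always gives a descent direction, which the unprojected update need not do (Yang and Lai, 2026). However, the projection works by subtracting a row-rescaled copy of the weights, and orthogonalization gives every singular direction the same size. *What does the orthogonalization make of this copy?*

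We show that when the gradient has low rank, the copy determines almost all of the step. The loss then acts mainly through the gradient of the gains.

> **Algorithm 1: AngularMuown** (Hübler et al., 2026), for $m\le n$, with $M_0=0$, gradient $G_t$ at $W_t=\operatorname{Diag}(g_t)U_t$, and angular step $\theta_t=\eta_t\kappa_t$
>
> 1. $F_t\leftarrow\operatorname{Diag}(g_t)G_t$ and $a_t\leftarrow-\operatorname{diag}(F_tU_t^\top)$
> 2. $\operatorname{grad}_t\leftarrow F_t+\operatorname{Diag}(a_t)U_t$
> 3. $M_t\leftarrow\beta M_{t-1}+\operatorname{grad}_t$ and $O_t\leftarrow\operatorname{Orth}(\operatorname{grad}_t+\beta M_t)$
> 4. $U_{t+1}\leftarrow\operatorname{RowNormalize}(U_t-\theta_tO_t)$
> 5. Update $g_t$, by default with Adam.

**Contributions.** Let $B$ be the batch size and $b=B/(1-\beta)$ the effective batch size.

- We show that the step is an approximate subgradient step on a weighted nuclear norm, and that the trajectory tracks the corresponding subgradient method. Under a uniform push on the gains we solve the dynamics exactly in the large-width limit (Sections 3.2 and 3.3).
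- We bound how correlated the rows of a well-conditioned limit can be, for an arbitrary loss (Section 3.4).
- We show that learning a correlated linear teacher with ridge-penalized or frozen gains requires an effective batch size proportional to the width. At batch size one the projection alone causes the failure (Section 4).

## 2 Motivation

Take $m=n\ge2$, $U=I$ and the rank-one gradient $F=-\mathbf 1\mathbf 1^\top$. Its projection is $I-\mathbf 1\mathbf 1^\top$. In Frobenius norm this is a relative change of only $n^{-1/2}$. Yet the polar factor changes from $-\frac1n\mathbf 1\mathbf 1^\top$ to
$$O=I-\tfrac2n\mathbf 1\mathbf 1^\top .$$
One singular direction of this step comes from the gradient. The other $n-1$ come from the weights.

Here the extra directions are radial, so row normalization removes them. At a general $U$ they form the polar factor of $\operatorname{Diag}(a)U$, which is not radial. For $a=\mathbf 1$, subtracting it lowers all singular values of $U$ by the same amount. Row normalization then restores the Frobenius norm, so mass moves from small singular values to large ones.

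The convergence guarantee of Hübler et al. (2026, Theorem 3.2) does not see this effect, for two reasons. It concerns an idealized step restricted to the tangent space, to which $\operatorname{Diag}(a)U$ is orthogonal. It also lets $\beta\to1$ with the horizon.

## 3 The Implicit Nuclear-Norm Step

We first fix notation and analyze a single step. We then pass to trajectories and to their limits.

### 3.1 Pressure and Soft Rank

Throughout, $m\le n$ and $\mathcal M$ is the set of $m\times n$ matrices with unit rows. The nuclear and spectral norms are $\|\cdot\|_{S_1}$ and $\|\cdot\|_{S_\infty}$. We let $\operatorname{Orth}(A)$ be any maximizer of $\langle A,O\rangle$ over $\|O\|_{S_\infty}\le1$. It equals $(AA^\top)^{-1/2}A$ when $A$ has full row rank.

The steps $\theta_t\in(0,\frac12]$ are deterministic. We write
$$S_T=\sum_{t\le T}\theta_t,\qquad \operatorname{Avg}_T(x_t)=\frac1{S_T}\sum_{t\le T}\theta_tx_t .$$
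A schedule is *decaying* if it is non-increasing, $\theta_t\to0$ and $S_T\to\infty$. This includes AngularMuown's inverse-polynomial schedule with $0<p\le1$ at a constant base rate.

We call $a_t=-g_t\odot\operatorname{grad}_g$ the *pressure*. Its $i$-th entry is positive when the loss favors a longer $i$-th row. Unrolling the momentum gives $O_t=\operatorname{Orth}(A_t)$ with
$$A_t=\sum_{j<t}w_j\operatorname{grad}_{t-j},\qquad w_0=1-\beta^2,\quad w_j=(1-\beta)\beta^{j+1}\ \ (j\ge1).$$
The weights sum to one and satisfy
$$\sum_{j\ge J}w_j\le\beta^J,\qquad \sum_jjw_j\le\frac1{1-\beta},\qquad\sum_jw_j^2\le2(1-\beta).\tag{1}$$
We write $\bar F_t$ and $\bar a_t$ for the same weighted sums of $F_{t-j}$ and $a_{t-j}$.

The *soft rank* at scale $\sigma>0$ is
$$\operatorname{rk}_\sigma(F)=\sum_j\min\Big\{1,\frac{\sigma_j(F)}\sigma\Big\}=\min_{F=F'+F''}\Big(\operatorname{rank}F'+\frac{\|F''\|_{S_1}}{\sigma}\Big).$$
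The second form shows that it is subadditive.

The gradient of a linear layer on $B$ inputs has rank at most $B$. Suppose also that $\|F_t\|_{S_1}\le\Gamma$. Cutting the momentum sum at $J=1+\lfloor\log_+(\Gamma/\sigma)/(1-\beta)\rfloor$ gives
$$\operatorname{rk}_\sigma(\bar F_t)\le BJ+1\le b\,\big(2+\log_+(\Gamma/\sigma)\big).\tag{2}$$
The same bound holds in expectation if $\mathbb E\|F_t\|_{S_1}\le\Gamma$.

### 3.2 A Single Step

For $\|O\|_{S_\infty}\le1$ define the *defect* $\operatorname{def}(O,N)=\|N\|_{S_1}-\langle O,N\rangle\ge0$. It is at most $\varepsilon$ exactly when $O$ is an $\varepsilon$-subgradient of the nuclear norm at $N$.

**Proposition 3.1 (Approximate subgradient).** *For all $N,F\in\mathbb R^{m\times n}$,*
$$\operatorname{def}\big(\operatorname{Orth}(N+F),N\big)\le2\sum_j\min\{\sigma_j(N),\sigma_j(F)\}.$$

*Proof.* Let $O=\operatorname{Orth}(N+F)$. Then $\langle O,N\rangle=\|N+F\|_{S_1}-\langle O,F\rangle\ge\|N+F\|_{S_1}-\|F\|_{S_1}$. The inequality of Mirsky (1960) gives $\|N+F\|_{S_1}\ge\sum_j|\sigma_j(N)-\sigma_j(F)|$. Finally, $|x-y|-y=x-2\min\{x,y\}$. ∎

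The example of Section 2 attains equality.

Now let $N=DU_t$, with $D$ diagonal and $\|D\|_{S_\infty}\le1$. The $k$ largest singular values of $N$ sum to at most $\sqrt{km}$. Splitting the singular values of $A_t-N$ at $1$, and using $\operatorname{rk}_1\le m$, gives
$$\operatorname{def}(O_t,DU_t)\le4\sqrt{m\operatorname{rk}_1(A_t-DU_t)}.\tag{3}$$

For instance, let $\beta=0$ and $D=\operatorname{Diag}(a_t)$, with the gradient rescaled so that $\|a_t\|_\infty=1$. A gradient of rank $B$ then gives a defect of at most $4\sqrt{mB}$, however large it is. By comparison, $\|DU_t\|_{S_1}$ is of order $m$ when $DU_t$ is well conditioned.

Under positive pressure, AngularMuown therefore takes an approximate subgradient step on $U\mapsto\|DU\|_{S_1}$ in the metric $\|D^{1/2}\cdot\|_F$. Under negative pressure it takes the opposite step.

For well-conditioned $N$ we can also control the step itself.

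**Proposition 3.2 (The step is the polar factor of the weights).** *Let the singular values of $N$ lie in $[\sigma,\chi\sigma]$ with $\sigma>0$, and put $\Lambda(\chi)=24+6\log_2\chi$. For every $F$,*
$$\|\operatorname{Orth}(N+F)-\operatorname{Orth}(N)\|_{S_1}\le\Lambda(\chi)\operatorname{rk}_\sigma(F).$$

The proof is in Appendix A. The matrix $N+F$ may be singular. The logarithmic dependence on $\chi$ is what lets us treat batch size one, where the pressures vary over many scales.

### 3.3 From Steps to Trajectories

The polar factor is discontinuous, so closeness of single steps does not by itself give closeness of trajectories. Monotonicity of the subdifferential supplies the missing stability.

**Theorem 3.3 (Tracking).** *Let $V_1=U_1$ and $V_{t+1}=\operatorname{RowNormalize}(V_t-\theta_tP_t)$ with $\|P_t\|_{S_\infty}\le1$. Let $D_t$ be diagonal with entries in $(0,1]$, and put $\Pi_T=\prod_{t\le T}\max\{1,\|D_{t+1}D_t^{-1}\|_{S_\infty}\}$. Then*
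$$\|D_{T+1}^{1/2}(U_{T+1}-V_{T+1})\|_F^2\le2e^{3S_T}\,\Pi_T\sum_{t\le T}\theta_t\big(\operatorname{def}(O_t,D_tU_t)+\operatorname{def}(P_t,D_tV_t)+2m\theta_t\big).$$

*Proof.* Nonzero vectors satisfy
$$\Big\|\frac x{\|x\|}-\frac y{\|y\|}\Big\|^2=\frac{\|x-y\|^2-(\|x\|-\|y\|)^2}{\|x\|\|y\|}.$$
Before normalization, all rows have norm at least $1-\theta_t$. Normalization therefore multiplies squared row distances by at most $(1-\theta_t)^{-2}\le e^{3\theta_t}$.

Let $\varepsilon_t$ be the sum of the two defects. Since $\langle O_t,D_tV_t\rangle\le\|D_tV_t\|_{S_1}$ and $\langle P_t,D_tU_t\rangle\le\|D_tU_t\|_{S_1}$, we have $\langle O_t-P_t,D_t(U_t-V_t)\rangle\ge-\varepsilon_t$. Hence
$$\|D_t^{1/2}(U_{t+1}-V_{t+1})\|_F^2\le e^{3\theta_t}\big(\|D_t^{1/2}(U_t-V_t)\|_F^2+2\theta_t\varepsilon_t+4m\theta_t^2\big).$$
Replacing $D_t$ by $D_{t+1}$ on the left costs the $t$-th factor of $\Pi_T$. Iterating gives the claim. ∎

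For $P_t=\operatorname{Orth}(D_tV_t)$ the second defect vanishes. The sequence $V_t$ is then nuclear-norm descent, and it depends on the loss only through $D_t$. Under uniform pressure we can find its limit explicitly.

Let $\nu$ be the quarter-circle law, with density $\frac1\pi\sqrt{4-x^2}$ on $[0,2]$. Define $z$ and the threshold $\tau$ by
$$z(\mu)^2=\int(x-\mu)_+^2\,d\nu(x),\qquad \tau'(s)=z(\tau(s)),\quad\tau(0)=0 .$$
For a matrix $X$, let $X_\mu$ be obtained by replacing each singular value $\sigma_j$ by $(\sigma_j-\mu)_+$.

**Theorem 3.4 (Soft-thresholding law).** *Let $m=n\to\infty$ and $U_1=\operatorname{RowNormalize}(X)$, where $X$ has independent $\mathcal N(0,1/n)$ entries. The loss, $\beta$ and the schedule may depend on $n$. Assume that*

1. *$\sup_t\mathbb E\operatorname{rk}_1(\bar F_t)=o(n)$;*
2. *given the past, each $a_{t,i}$ has mean $1$ and variance at most $\varsigma^2$, with $(1-\beta)\varsigma^2\to0$;*
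3. *$\sup_t\theta_t/(1-\beta)\to0$.*

*Then for every fixed $\bar s$, in probability,*
$$\sup_{t:\,S_t\le\bar s}\ \frac1n\Big\|U_{t+1}-\frac{X_{\tau(S_t)}}{z(\tau(S_t))}\Big\|_F^2\to0 .$$
*The limiting fraction of nonzero singular values of $X_{\tau(s)}$ satisfies*
$$\nu\big((\tau(s),2]\big)\sim\frac{70}{9s^2}\qquad(s\to\infty).$$

The proof is in Appendix B. The limit is the same for all losses that meet the assumptions. We give two examples, each with a schedule satisfying assumption 3.

- **No signal.** Take the sample loss $-\frac12\|Wx\|^2$ with $x\sim\mathcal N(0,I)$ and gains frozen at $1$. Then $\varsigma^2=2/B$ and $\mathbb E\|F_t\|_{S_1}\le n$. By (2), the theorem applies when $1\ll b\ll n/\log n$. The population loss is constant on $\mathcal M$, yet the spectrum collapses.
- **No noise.** Take $\mathcal L(W)=-\sum_i\log\|\Phi^\top w_i\|$, where $w_i$ are the rows of $W$ and $\Phi\in\mathbb R^{n\times k}$ holds $k=o(n)$ data points. Use exact gradients and any gains, along a run on which $\mathcal L$ is finite. Then $a_t=\mathbf 1$ and $\operatorname{rank}\bar F_t\le k$, so the theorem applies. Without the projection, Muon's steps would have rank at most $k$ and would move $U$ by at most $2\bar s\sqrt k=o(\sqrt n)$ in Frobenius norm.

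### 3.4 Which Limits Are Possible

For $Q\in\mathcal M$ of full row rank, define the *total correlation*
$$\operatorname{TC}(Q)=-\tfrac12\log\det(QQ^\top)=\tfrac12\sum_j\big(\sigma_j(Q)^2-1-\log\sigma_j(Q)^2\big)\ge0 .$$
It vanishes exactly when the rows are orthonormal. Its negative Riemannian gradient is the tangent matrix
$$Z=(QQ^\top)^{-1}Q-Q .$$
The next inequality bounds how fast the implicit step changes $\operatorname{TC}$. The bound does not depend on the sizes of the pressures.

**Proposition 3.5 (Volume inequality).** *For every positive diagonal $D$, we have $\langle Z,\operatorname{Orth}(DQ)\rangle\ge\operatorname{TC}(Q)$.*

*Proof.* Let $C=QQ^\top$ and $H=(DCD)^{1/2}$. Then $\operatorname{Orth}(DQ)=H^{-1}DQ$ and $CD=D^{-1}H^2$, so
$$\langle Z,\operatorname{Orth}(DQ)\rangle=\operatorname{tr}\big((I-C)DH^{-1}\big)=\operatorname{tr}(DH^{-1})-\operatorname{tr}(D^{-1}H).$$
The eigenvalues of $DH^{-1}$ are positive with product $(\det C)^{-1/2}$. Since $x\ge1+\log x$, the first trace is at least $m+\operatorname{TC}(Q)$. Since $H_{ii}^2\le(H^2)_{ii}=D_{ii}^2$, the second is at most $m$. ∎

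A gradient of low soft rank can cancel this drift only if $\operatorname{TC}(Q)$ is small.

**Theorem 3.6 (Limits are nearly orthonormal).** *Run Algorithm 1 with a decaying schedule, any gains, and any gradients with $\operatorname{rank}F_t\le B$ and $\|F_t\|_{S_1}\le\Gamma$. Suppose $U_t\to Q$, where $Q$ has condition number at most $K$. Fix signs $\omega_i$ and $0<d_-\le d_+$, and let $k_t$ count the rows with $\omega_i\bar a_{t,i}\notin[d_-,d_+]$. Then*
$$\operatorname{TC}(Q)\le K\Lambda\Big(\frac{Kd_+}{d_-}\Big)\Big[b\Big(2+\log_+\frac{K\Gamma}{d_-}\Big)+\liminf_T\operatorname{Avg}_T(k_t)\Big].$$

The proof is in Appendix C. The statement is pathwise, so it applies to a layer of any network. Suppose the averaged pressures keep their signs and stay away from zero. Then, for fixed $K$ and up to logarithms, only $O(b)$ singular values of $Q$ can differ from $1$ by a constant.

## 4 Teacher–Student Regression

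We now show that the implicit step can prevent learning on a perfectly conditioned convex problem.

**Setup.** Let $m=n$. The teacher $Q\in\mathcal M$ has condition number at most $K$ and $\operatorname{TC}(Q)\ge n/K$. For example, $n/2$ mutually orthogonal pairs of rows, with correlation $\frac12$ within each pair, satisfy this with $K=14$. Each step uses $B$ fresh samples $x\sim\mathcal N(0,I)$ and the loss
$$\tfrac12\|(W-Q)x\|^2+\tfrac\lambda2\|W\|_F^2,\qquad\lambda\ge0 .$$
The initialization is arbitrary, and $g_t$ may be any function of the earlier batches. With rows $u_i$ and $q_i$, we measure
$$\operatorname{err}(U)=\frac1m\sum_i\big(1-\langle u_i,q_i\rangle^2\big).$$
For gains frozen at $\gamma>0$, the minimizer on $\mathcal M$ is $Q$, and the Riemannian gradient has squared Frobenius norm $\gamma^2n\operatorname{err}(U)$. So $\operatorname{err}$ also measures stationarity in the sense of Hübler et al. (2026).

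**Theorem 4.1 (The effective batch size must scale with the width).** *Fix $\gamma\in(0,\frac12]$. There is $c=c(K,\gamma)>0$ such that the following hold for all $n$, $B$, $\beta\in[0,1)$ and every decaying schedule.*

*(a) If $b\le cn$, then almost surely on the event that all gains eventually stay in $[\gamma,1-\gamma]$,*
$$\liminf_T\operatorname{Avg}_T\big(\operatorname{err}(U_t)\big)\ge c .$$

*(b) With gains frozen at $\gamma$,*
$$\limsup_T\mathbb E\operatorname{Avg}_T\big(\operatorname{err}(U_t)\big)\le8K\sqrt{n/b}.$$

*(c) Let the gains be frozen at $\gamma$, and let $B=1$ and $\beta=\lambda=0$. If the projection is omitted, so that $O_t$ is the rank-one polar factor of $F_t$, then*
$$\limsup_T\mathbb E\operatorname{Avg}_T\big(\operatorname{err}(U_t)\big)\le264K^2/n .$$

The proof is in Appendix D. For frozen gains, parts (a) and (b) place the threshold at $b\asymp n$. For large $n$, part (a) also covers the setting of (c). There the projection alone raises the error from $O(1/n)$ to a constant.

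Training the gains does not remove the failure.

**Corollary 4.2 (Non-convergence on ridge regression).** *Let $\lambda>0$ and $b\le c(K,\lambda)\,n$. For every decaying schedule and every gain optimizer, including Adam, $W_t$ converges to the minimizer $Q/(1+\lambda)$ with probability zero.*

*Proof.* On the event of convergence, $|g_{t,i}|\to1/(1+\lambda)$ and $\operatorname{sign}(g_{t,i})u_{t,i}\to q_i$. In particular $\operatorname{err}(U_t)\to0$. Rows move by at most $2\theta_t\to0$ per step, so the signs of the gains are eventually constant.

For each of the finitely many diagonal sign matrices $\Omega$, the pair $(\Omega g_t,\Omega U_t)$ is again a run of Algorithm 1 with the same error. Apply Theorem 4.1(a) to these runs with $\gamma=\min\{1,\lambda\}/(2+2\lambda)$. ∎

Omitting the projection is not a remedy at every batch size. With exact gradients, $\lambda=0$ and gains frozen at $\gamma$, the unprojected direction at $U=Q$ is $-\operatorname{Orth}(Q)$. By Proposition 3.5 it has a nonzero tangential part, so $Q$ is not a fixed point. The two designs fail in opposite regimes.

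## 5 Related Work

**Orthogonalized steps on manifolds.** The closest work is Hübler et al. (2026), who introduce Algorithm 1 and analyze its idealization. Lion et al. (2026) prove rates for Muown, also with horizon-dependent momentum. Yang and Lai (2026) prove an $O(\log T/\sqrt T)$ stationarity bound for projecting and then orthogonalizing exact gradients on general manifolds. These results bound the gradient norm. They do not describe the motion that the projection induces in the remaining directions. Our proof of Theorem 4.1(b) follows the standard momentum argument of Cutkosky and Mehta (2020).

**Failures of normalized methods.** Sign descent can fail under skewed noise (Karimireddy et al., 2019). Muon can fail on nonsmooth convex losses (Parshakova et al., 2026; Lai et al., 2026), and it has an error floor at constant step size on quadratics (Gonon et al., 2026). Our failure occurs on a smooth strongly convex loss with vanishing steps, and Theorem 4.1(c) separates it from the bias of orthogonalization alone. Paquette et al. (2026) show that the dynamics of unconstrained Muon change when the effective batch size reaches the width. For AngularMuown, the same scale decides whether the teacher is approached at all.

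**Nuclear-norm regularization.** Soft-thresholding is the proximal map of the nuclear norm (Cai et al., 2010). Andriianov et al. (2026) deliberately subtract the polar factor of the weights to obtain low rank. We find that AngularMuown already contains such a term, with a strength that does not depend on the scale of the pressure.

**Perturbation of the polar factor.** Proposition 3.2 combines two known ideas. The first is a Sylvester equation for the difference of two polar factors (Li, 1995). The second is the ADI bound on the singular values of matrices with low displacement rank (Beckermann and Townsend, 2017). Beckermann et al. (2021) study low-rank updates of the matrix sign function by related rational approximations.

## 6 Conclusion and Limitations

Projecting a low-rank gradient adds a rescaled copy of the weights, and orthogonalization turns this copy into a nuclear-norm step. The step thresholds the spectrum, restricts the possible limits, and can force the effective batch size to grow with the width.

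The results require the momentum to have small soft rank at the scale of the pressure. This holds for small batches and for low-dimensional data. The pre-training runs of Hübler et al. (2026) have $b\gg n$, and we make no claim about them. We also need non-vanishing pressure, which excludes $\lambda=0$ from Corollary 4.2. We treat exact orthogonalization and $m\le n$, we have not optimized $c$, and we report no experiments. Finding an inexpensive orthogonalized step that is accurate at all batch sizes remains open.

## References

- D. Andriianov, A. Veprikov, A. Beznosikov (2026). Spectral weight decay: inducing low-rank structure in neural network weights. arXiv:2610.11730.
- B. Beckermann, A. Cortinovis, D. Kressner, M. Schweitzer (2021). Low-rank updates of matrix functions II: rational Krylov methods. arXiv:2008.11501.
- B. Beckermann, A. Townsend (2017). On the singular values of matrices with displacement structure. arXiv:1609.09494.
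- J.-F. Cai, E. Candès, Z. Shen (2010). A singular value thresholding algorithm for matrix completion. *SIAM J. Optim.* 20.
- A. Cutkosky, H. Mehta (2020). Momentum improves normalized SGD. *ICML*.
- A. Gonon, A.-A. Muşat, N. Boumal (2026). Insights on Muon from simple quadratics. arXiv:2602.11948.
- Hägele et al. (2026). Blog post, as described in Section 5 of Hübler et al. (2026).
- F. Hübler, K. Lion, A. Orvieto, N. He (2026). Muown implicitly performs angular step-size decay. arXiv:2606.23637.
- K. Jordan et al. (2024). Muon: an optimizer for hidden layers in neural networks. Blog post.
- S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi (2019). Error feedback fixes SignSGD and other gradient compression schemes. *ICML*.
- L. Lai, T. Lin, J. Zhang (2026). Nonsmooth optimization via orthogonalized momentum. arXiv:2609.13677.
- R.-C. Li (1995). New perturbation bounds for the unitary polar factor. *SIAM J. Matrix Anal. Appl.* 16.
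- K. Lion, F. Hübler, B. Li, A. Orvieto, N. He (2026). Muown: row-norm control for Muon optimization. arXiv:2605.10797.
- V. Marchenko, L. Pastur (1967). Distribution of eigenvalues for some sets of random matrices. *Mat. Sb.* 72.
- L. Mirsky (1960). Symmetric gauge functions and unitarily invariant norms. *Quart. J. Math.* 11.
- E. Paquette, N. Marshall, L. Benigni, G. Wang, A. Agarwala, C. Paquette (2026). Phases of Muon: when Muon eclipses SignSGD. arXiv:2605.09552.
- T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos, R. M. Gower (2026). Muon does not converge on convex Lipschitz functions. arXiv:2605.08980.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- K. Yang, L. Lai (2026). Manifold constrained steepest descent for smooth and closed-set optimization. arXiv:2601.21487.

## A Proof of Proposition 3.2

**Notation.** Let $A=N+F$, $O=\operatorname{Orth}(A)$, $P=\operatorname{Orth}(N)$ and $E=O-P$. Put $H=(NN^\top)^{1/2}$ and $H'=(A^\top A)^{1/2}$.

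We have $HP=N$ and $H=PN^\top$. Every maximizer $O$ satisfies $Ov=u$ and $O^\top u=v$ for each singular pair $(u,v)$ of $A$ with positive singular value. Hence $OH'=A$ and $H'=A^\top O$. It follows that
$$HE+EH'=PN^\top O-N+A-PA^\top O=F-PF^\top O.\tag{4}$$

**Small perturbations.** Since $H\succeq\sigma I$ and $H'\succeq0$, equation (4) gives $E=\int_0^\infty e^{-sH}(F-PF^\top O)e^{-sH'}ds$. Therefore
$$\|E\|_{S_1}\le2\|F\|_{S_1}/\sigma.\tag{5}$$

**Low-rank perturbations.** Let $\operatorname{rank}F\le k$. For $s>0$ define
$$\mathcal T_s(X)=(H-s)(H+s)^{-1}X(H'-s)(H'+s)^{-1}.$$
By (4), the matrix $E-\mathcal T_s(E)=2s(H+s)^{-1}(HE+EH')(H'+s)^{-1}$ has rank at most $2k$. The maps $\mathcal T_s$ do not increase rank. By telescoping, applying any $p$ of them changes $E$ by a matrix of rank at most $2kp$.

Let $L=1+\lfloor\log_4\chi\rfloor$, and let $\mathcal T$ be the composition over the shifts $s=2\cdot4^l\sigma$ with $0\le l<L$. We have $|x-s|/(x+s)\le1$ for $x\ge0$, and this ratio is at most $\frac13$ for $x\in[s/2,2s]$. These intervals cover the spectrum of $H$, so $\|\mathcal T^j(E)\|_{S_\infty}\le2\cdot3^{-j}$. Thus $\sigma_{2kLj+1}(E)\le2\cdot3^{-j}$ for $j\ge0$, and
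$$\|E\|_{S_1}\le6kL.\tag{6}$$

**General case.** Split the singular value decomposition as $F=F'+F''$, where $F'$ carries the $k$ singular values above $\sigma/2$. Then $N+F''$ has condition number at most $3\chi$. Apply (5) to pass from $N$ to $N+F''$, and (6) to pass from $N+F''$ to $A$. This gives
$$\|E\|_{S_1}\le(12+3\log_2\chi)k+\frac{2\|F''\|_{S_1}}\sigma\le\Lambda(\chi)\Big(\frac k2+\frac{\|F''\|_{S_1}}\sigma\Big)\le\Lambda(\chi)\operatorname{rk}_\sigma(F).\qquad∎$$

## B Proof of Theorem 3.4

**Notation.** Put $\bar\theta=\sup_t\theta_t$. Sums over $t$ range over $S_t\le\bar s$. Here and below we use two elementary facts. The nuclear norm is at most the sum of the row norms, and a row of $U_t$ moves by at most $2\theta_t$ in one step.

We apply Theorem 3.3 with $D_t=I$, and we need two lemmas.

**Lemma B.1 (Defect Bound).** *$\mathbb E\sum_t\theta_t\operatorname{def}(O_t,U_t)=o(n)$.*

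*Proof.* Write
$$A_t-U_t=\bar F_t+\sum_{j<t}w_j\operatorname{Diag}(a_{t-j}-\mathbf 1)U_{t-j}+\sum_{j<t}w_j(U_{t-j}-U_t)-\sum_{j\ge t}w_jU_t .$$
Each row of the second term is a sum of martingale differences. By (1),
$$\mathbb E\operatorname{rk}_1(A_t-U_t)\le\mathbb E\operatorname{rk}_1(\bar F_t)+n\Big(\varsigma\sqrt{2(1-\beta)}+\frac{2\bar\theta}{1-\beta}+\beta^t\Big).$$
Since $\sum_t\theta_t\beta^t\le\bar\theta/(1-\beta)$, we get $\mathbb E\sum_t\theta_t\operatorname{rk}_1(A_t-U_t)=o(n)$. Now use (3) and the Cauchy–Schwarz inequality. ∎

The function $z$ is $1$-Lipschitz, at most $1$, positive on $[0,2)$ and zero at $2$. Hence $\tau(s)<2$ for all $s$, and $\tau(s)\to2$. Fix $\bar\mu\in(\tau(\bar s),2)$, and let $r_i(\mu)$ be the norm of row $i$ of $X_\mu$.

**Lemma B.2 (Row Norms).** *$\zeta:=\max_i\sup_{\mu\in[0,\bar\mu]}|r_i(\mu)/z(\mu)-1|\to0$ in probability.*

*Proof.* We use three standard facts (Marchenko and Pastur, 1967; Vershynin, 2018).

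- The empirical law of the singular values of $X$ converges weakly to $\nu$ in probability.
- $\|X\|_{S_\infty}\le3$ with probability tending to one.
- A $3$-Lipschitz function of a uniform point on $\mathbb S^{n-1}$ deviates from its mean by more than $\delta$ with probability at most $2e^{-c_0n\delta^2}$.

Let $\Sigma$ be the diagonal matrix of singular values. By rotation invariance, $r_i(\mu)=\|(\Sigma-\mu)_+\ell_i\|$, where $\ell_i$ is uniform on the sphere and independent of $\Sigma$. Given $\Sigma$, its mean square is $\frac1n\sum_j(\sigma_j-\mu)_+^2$, which tends to $z(\mu)^2$. On $\|X\|_{S_\infty}\le3$ its variance is $O(1/n)$.

Concentration and a union bound over $i$ prove the claim for each fixed $\mu$. Both $r_i$ and $z$ are $1$-Lipschitz in $\mu$, so a finite grid gives uniformity. ∎

*Proof of Theorem 3.4.* Set $\mu_1=0$ and $\mu_{t+1}=\mu_t+h_t$, where $h_t=\theta_t\min_ir_i(\mu_t)$. While $\mu_t\le\bar\mu$ we have $|h_t-\theta_tz(\mu_t)|\le\theta_t\zeta$. So $\mu_t$ is a perturbed Euler scheme for $\tau$, and Grönwall's inequality gives
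$$|\mu_{t+1}-\tau(S_t)|\le\bar se^{\bar s}(\zeta+\bar\theta).\tag{7}$$
With probability tending to one, $\zeta\le\frac12$ and (7) keeps every $\mu_t$ below $\bar\mu$. We work on this event.

Define
$$V_t=\operatorname{RowNormalize}(X_{\mu_t}),\qquad \hat P_t=\frac{X_{\mu_t}-X_{\mu_{t+1}}}{h_t},\qquad P_t=\operatorname{Diag}\Big(\frac{\min_lr_l(\mu_t)}{r_i(\mu_t)}\Big)\hat P_t .$$
Then $V_1=U_1$ and $V_{t+1}=\operatorname{RowNormalize}(V_t-\theta_tP_t)$. If $y_j$ are the singular values of $X_{\mu_t}$, those of $\hat P_t$ are $\min\{1,y_j/h_t\}$. Hence $\|P_t\|_{S_\infty}\le1$ and
$$\operatorname{def}\Big(\hat P_t,\frac{X_{\mu_t}}{z(\mu_t)}\Big)=\sum_j\frac{y_j(1-y_j/h_t)_+}{z(\mu_t)}\le\frac{nh_t}{4z(\mu_t)}\le n\theta_t .$$
The rows of $V_t-X_{\mu_t}/z(\mu_t)$ have norm at most $\zeta$, and those of $P_t-\hat P_t$ have norm at most $2\zeta$. So $\operatorname{def}(P_t,V_t)\le n(\theta_t+4\zeta)$.

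Theorem 3.3 and the two lemmas now give $\sup_t\|U_{t+1}-V_{t+1}\|_F^2=o(n)$ in probability. The rows of $X_\mu/z(\mu)$ are uniformly Lipschitz in $\mu\in[0,\bar\mu]$, so (7) completes the first claim.

For the second claim put $\delta=2-\tau(s)$. The density of $\nu$ at $2-u$ is asymptotic to $\frac2\pi\sqrt u$ as $u\to0$. Hence
$$\nu\big((2-\delta,2]\big)\sim\frac{4}{3\pi}\delta^{3/2},\qquad z(2-\delta)^2\sim\frac{32}{105\pi}\delta^{7/2}.$$
From $\delta'=-z(2-\delta)$ we get $(\delta^{-3/4})'\to\frac34\sqrt{32/(105\pi)}$. Thus $\delta^{3/2}\sim35\pi/(6s^2)$, and the fraction is asymptotic to $70/(9s^2)$. ∎

## C Proof of Theorem 3.6

The following lemma is also the main tool for Theorem 4.1(a). The function $\operatorname{err}$ is defined as in Section 4, relative to $Q$.

**Lemma C.1 (Drift Lemma).** *Let the schedule be decaying, and let $Q\in\mathcal M$ have condition number at most $K$. Let $\Omega$ be a diagonal sign matrix, and let $D_t$ be diagonal with the entries of $\Omega D_t$ in $[d_-,d_+]$. Put $\sigma=d_-/K$ and $\Lambda=\Lambda(Kd_+/d_-)$. Then, along every run,*
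$$\operatorname{TC}(Q)\le K\liminf_T\operatorname{Avg}_T\Big(\Lambda\operatorname{rk}_\sigma(A_t-D_tQ)+2m\sqrt{\operatorname{err}(U_t)}\Big).$$

*Proof.* The rows of $Q$ are unit vectors, so its singular values lie in $[1/K,K]$. Hence $\|Z\|_{S_\infty}=\max_j|\sigma_j(Q)^{-1}-\sigma_j(Q)|\le K$. Since $\operatorname{Orth}(D_tQ)=\Omega\operatorname{Orth}(\Omega D_tQ)$, Propositions 3.2 and 3.5 give
$$\langle\Omega Z,O_t\rangle\ge\operatorname{TC}(Q)-K\Lambda\operatorname{rk}_\sigma(A_t-D_tQ).$$
Row $i$ of $Z$ is orthogonal to $q_i$. Its inner product with $u_{t,i}$ is therefore at most $K(1-\langle u_{t,i},q_i\rangle^2)^{1/2}$ in absolute value. Normalization multiplies each row of $U_t-\theta_tO_t$ by a factor within $2\theta_t$ of $1$. Thus
$$\langle\Omega Z,U_{t+1}\rangle\le\langle\Omega Z,U_t\rangle-\theta_t\langle\Omega Z,O_t\rangle+2Km\theta_t\big(\sqrt{\operatorname{err}(U_t)}+\theta_t\big).$$
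Sum over $t\le T$ and divide by $S_T$. The claim follows from $|\langle\Omega Z,U_t\rangle|\le Km$ and $\operatorname{Avg}_T(\theta_t)\to0$. ∎

*Proof of Theorem 3.6.* Let $\Omega=\operatorname{Diag}(\omega)$. Let $D_t$ be $\operatorname{Diag}(\bar a_t)$ with its $k_t$ exceptional entries replaced by $\omega_id_-$. Then
$$A_t-D_tQ=\bar F_t+\big(\operatorname{Diag}(\bar a_t)-D_t\big)Q+\sum_{j<t}w_j\operatorname{Diag}(a_{t-j})(U_{t-j}-Q).$$
The soft rank of the first term is bounded by (2). The second term has rank at most $k_t$. The third tends to zero, because $\|a_t\|_\infty\le\Gamma$ and $U_t\to Q$. Now apply Lemma C.1 with $\operatorname{err}(U_t)\to0$. ∎

## D Proof of Theorem 4.1

**Notation.** Let $\hat\Sigma_t$ be the average of $xx^\top$ over batch $t$, and let $\mathbb E_t$ be the expectation given the earlier batches. The ridge gradient $\lambda W_t$ is radial and cancels in $\operatorname{grad}_t$. We may therefore compute $\operatorname{grad}_t=F_t+\operatorname{Diag}(a_t)U_t$ with
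$$F_t=\operatorname{Diag}(g_t)(W_t-Q)\hat\Sigma_t,\qquad a_{t,i}=g_{t,i}(q_i-g_{t,i}u_{t,i})^\top\hat\Sigma_tu_{t,i}.$$
Here $\operatorname{rank}F_t\le B$. We use two properties of decaying schedules.

- **(P1)** If $x_t\ge0$ and $c_j\ge0$, then $\operatorname{Avg}_T(\sum_{j<t}c_jx_{t-j})\le(\sum_jc_j)\operatorname{Avg}_T(x_t)$. This holds because $\theta_t$ is non-increasing.
- **(P2)** Martingale differences $x_t$ of uniformly bounded variance satisfy $\operatorname{Avg}_T(x_t)\to0$ almost surely. Indeed, $\theta_t/S_t\le1/t$, so $\sum_t\theta_tx_t/S_t$ converges and Kronecker's lemma applies.

### Part (a)

*Step 1: the subtracted term is close to a positive rescaling of $Q$.* Suppose the gains at time $t$ lie in $[\gamma,1-\gamma]$. Fix a row and drop the indices. Choose $\epsilon\in\{\pm1\}$ with $\epsilon\langle u,q\rangle\ge0$, and put
$$p=\epsilon q,\qquad v=q^\top\hat\Sigma q,\qquad f=g(1-\epsilon g)\in[\gamma/2,2].$$
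At $u=p$ the pressure would be $a^*=g(q-gp)^\top\hat\Sigma p$, and $a^*p=fvq$. Moreover,
$$a-a^*=g(q-gu)^\top\hat\Sigma(u-p)-g^2(u-p)^\top\hat\Sigma p .$$
We have $\mathbb E|y^\top\hat\Sigma y'|\le\|y\|\|y'\|$ for fixed $y,y'$, so $\mathbb E_t\|au-fvq\|\le5\|u-p\|$. Also $\|u-p\|^2\le2(1-\langle u,q\rangle^2)$.

Let $\xi_t=\sum_i\|a_{t,i}u_{t,i}-f_{t,i}v_{t,i}q_i\|$. Then
$$\mathbb E_t\xi_t\le8n\sqrt{\operatorname{err}(U_t)},\qquad\mathbb E_t\|\operatorname{grad}_t\|_{S_1}\le\sqrt n\,\|W_t-Q\|_F+2n\le4n.\tag{8}$$
Both variables have conditional second moments bounded uniformly in $t$.

*Step 2: choice of $D_t$.* Fix $\alpha,\zeta\in(0,\frac12]$ and put $J=1+\lfloor\log(1/\zeta)/(1-\beta)\rfloor$. Then $\beta^J\le\zeta$ and $BJ\le b(1+\log(1/\zeta))$.

For $t\ge J$ let $\bar v_{t,i}=\sum_{j<J}w_jv_{t-j,i}$. This is a combination of independent $\chi^2_1$ variables whose weights $\pi_l\ge0$ have sum in $[\frac12,1]$. By Markov's inequality,
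$$\mathbb P(\bar v_{t,i}<\alpha)\le e\,\mathbb Ee^{-\bar v_{t,i}/\alpha}=e\prod_l(1+2\pi_l/\alpha)^{-1/2}\le e\sqrt\alpha,\qquad\mathbb P(\bar v_{t,i}>1/\alpha)\le\alpha .$$
So the number $k_t$ of rows with $\bar v_{t,i}\notin[\alpha,1/\alpha]$ has mean at most $4\sqrt\alpha\,n$. The variables $k_t$ are independent within each residue class modulo $J$. By (P2), $\limsup_T\operatorname{Avg}_T(k_t)\le4\sqrt\alpha\,n$ almost surely.

Now work on the event that the gains eventually stay in $[\gamma,1-\gamma]$. For large $t$, let $D_t$ have entry $1$ on the $k_t$ exceptional rows, and $\sum_{j<J}w_jf_{t-j,i}v_{t-j,i}$ on the others. For the finitely many remaining $t$, let $D_t=I$. All entries lie in $[\gamma\alpha/2,\,2/\alpha]$. Lemma C.1 applies with
$$\Omega=I,\qquad\sigma=\frac{\gamma\alpha}{2K},\qquad\Lambda=\Lambda\Big(\frac{4K}{\gamma\alpha^2}\Big).$$

*Step 3: averaging.* For large $t$, subadditivity of the soft rank gives
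$$\operatorname{rk}_\sigma(A_t-D_tQ)\le BJ+k_t+\frac1\sigma\sum_{j<J}w_j\xi_{t-j}+\frac1\sigma\sum_{J\le j<t}w_j\|\operatorname{grad}_{t-j}\|_{S_1}.$$
Average this using (P1). Then replace $\xi_t$ and $\|\operatorname{grad}_t\|_{S_1}$ by the bounds (8), at a cost of $o(1)$ almost surely. To justify this, apply (P2) to the centered variables multiplied by the indicator of $g_t\in[\gamma,1-\gamma]^n$. The indicator is determined by the earlier batches, and it eventually equals one on our event.

Lemma C.1 and $\operatorname{TC}(Q)\ge n/K$ now yield
$$\frac1{K^2}\le4\Lambda\sqrt\alpha+\frac{4\Lambda\zeta}\sigma+\Lambda\frac bn\Big(1+\log\frac1\zeta\Big)+\Big(\frac{8\Lambda}\sigma+2\Big)\liminf_T\operatorname{Avg}_T\big(\sqrt{\operatorname{err}(U_t)}\big).$$
Since $\Lambda$ is logarithmic in $1/\alpha$, we have $\Lambda\sqrt\alpha\to0$ as $\alpha\to0$. Choose $\alpha$, then $\zeta$, then the bound on $b/n$, so that each of the first three terms is at most $1/(4K^2)$. These choices depend only on $K$ and $\gamma$. The last term is then at least $1/(4K^2)$, and Jensen's inequality finishes the proof. ∎

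### Parts (b) and (c)

Let $Y_t=Q-\operatorname{Diag}(\operatorname{diag}(QU_t^\top))U_t$ be the tangent projection of $Q$ at $U_t$. Then
$$\|Y_t\|_F^2=\langle Y_t,Q\rangle=n\operatorname{err}(U_t).$$
A second-order expansion of the row normalization gives $\langle Q,U_{t+1}-U_t\rangle=-\theta_t\langle Y_t,O_t\rangle+O(n\theta_t^2)$, with an absolute constant. Since $|\langle Q,U_t\rangle|\le n$, both algorithms satisfy
$$\mathbb E\operatorname{Avg}_T\big(-\langle Y_t,O_t\rangle\big)\to0.\tag{9}$$

*Proof of (b).* We have $\mathbb E_t\operatorname{grad}_t=-\gamma Y_t$. Since $\mathbb E\|(\hat\Sigma_t-I)y\|^2=(n+1)\|y\|^2/B$, each row of $\operatorname{grad}_t+\gamma Y_t$ has second moment at most $8\gamma^2n/B$. Also $Y_{t-j}-Y_t\to0$ for each fixed $j$, uniformly over runs. By (1),
$$\mathbb E\|A_t+\gamma Y_t\|_{S_1}\le4\gamma n\sqrt{n/b}+o(1)\qquad(t\to\infty).$$
Because $O_t=\operatorname{Orth}(A_t)$ and $\|Q\|_{S_\infty}\le K$,
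$$-\langle Y_t,O_t\rangle\ge\|Y_t\|_{S_1}-\frac2\gamma\|A_t+\gamma Y_t\|_{S_1}\ge\frac nK\operatorname{err}(U_t)-\frac2\gamma\|A_t+\gamma Y_t\|_{S_1}.$$
Inserting this into (9) proves the claim. ∎

*Proof of (c).* Drop the index $t$ and put $R=Q-\gamma U$. Then $-O=Rxx^\top/(\|Rx\|\|x\|)$. Define $\varphi(R)=\mathbb E\|Rx\|$, with the expectation over $x$ only. The norm and the direction of $x$ are independent, so
$$\mathbb E_t[-\langle Y,O\rangle]=\frac1{\mathbb E\|x\|}\,\mathbb E_t\frac{\langle Yx,Rx\rangle}{\|Rx\|}\ge\frac{\varphi(R)-\varphi(R-Y)}{\mathbb E\|x\|}=\frac{\varphi(R)^2-\varphi(R-Y)^2}{\Delta},$$
where $\Delta=(\varphi(R)+\varphi(R-Y))\,\mathbb E\|x\|$. The inequality is convexity of the Euclidean norm.

The matrix $Y$ is also the tangent projection of $R$. Hence $\varphi(R-Y)^2\le\|R\|_F^2-\|Y\|_F^2$. The Gaussian Poincaré inequality bounds the variance of a Lipschitz function by its squared Lipschitz constant, so $\varphi(R)^2\ge\|R\|_F^2-\|R\|_{S_\infty}^2$.

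As in Step 1, $U$ is within Frobenius distance $\sqrt2\|Y\|_F$ of $Q$ after flipping the signs of some rows of $Q$. Since $\gamma\le\frac12$,
$$\|R\|_{S_\infty}^2\le\Big(\tfrac32K+\tfrac1{\sqrt2}\|Y\|_F\Big)^2\le7K^2+\tfrac34\|Y\|_F^2 .$$
Thus $\varphi(R)^2-\varphi(R-Y)^2\ge\frac n4\operatorname{err}(U)-7K^2$.

It remains to bound $\Delta$. In the singular basis of $R$, Cauchy–Schwarz gives $\|Rx\|\ge\sum_j\sigma_j(R)^2|x_j|/\|R\|_F$. So $\varphi(R)\ge\sqrt{2/\pi}\,\|R\|_F$, and likewise $\mathbb E\|x\|\ge\sqrt{2n/\pi}$. The rows of $R$ have norms in $[\frac12,\frac32]$, which gives $n/\pi\le\Delta\le3n$. Therefore
$$\mathbb E_t[-\langle Y,O\rangle]\ge\frac{\operatorname{err}(U)}{12}-\frac{22K^2}n .$$
Inserting this into (9) proves the claim. ∎
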